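# Inadmissibility of Consistent Unit-Free Variable Selection in a Linear Regression Model with Random Regressors

Claude

*Autonomous unpublished manuscript*

We study the probability of selecting the true model among all subsets of $K\ge2$ random regressors in a normal linear regression. The law of the design is unknown, except that its density near the origin lies between two known positive constants. We prove that a selection rule is inadmissible at all large sample sizes if it is free of the units of measurement and is consistent for some design with pairwise correlated regressors. A single competitor is then more often correct for every nonzero coefficient vector, every error variance and every such law. For AIC and BIC this holds at every sample size $N>K$. When $K\ge3$, they are dominated even if the column lengths are arbitrary, provided that the conditional density of the column directions has known positive bounds. In contrast, the generalized Bayesian information criterion (GBIC) with fixed proper conjugate priors is admissible. The improvements are strict but may be very small.

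**Keywords** Variable selection; Admissibility; Ancillarity paradox; Generalized Bayesian information criterion.

**Mathematics Subject Classification** Primary 62C15; Secondary 62J05, 62F15.

**Running title** Inadmissibility of unit-free variable selection.

## 1 Introduction

Criteria for variable selection are usually justified in large samples. Akaike's criterion (AIC, Akaike, 1973) estimates predictive fit. The Bayesian information criterion (BIC, Schwarz, 1978) approximates a marginal likelihood and, unlike AIC, is consistent (Nishii, 1984). Neither fact tells us whether some other rule would find the true model more often at a given sample size.

One natural attempt is to restore the terms that BIC discards (Neath and Cavanaugh, 1997; Konishi et al., 2004). Kabe and Kanazawa (2014) did so for the linear model with natural conjugate priors, looking for a consistent criterion that also works in small samples. In their simulations the regressors were drawn at random, and retaining the information determinant and the prior raised the frequency of correct selection. Their small sample comparison concerns one coefficient vector. It leaves open whether BIC can be beaten at all coefficient vectors at once.

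The restored terms make the selected model depend on the units of measurement, and this is widely regarded as a defect. Bayarri et al. (2012) list both consistency and measurement invariance among the requirements for objective model choice. Bayes factors based on the $g$-prior of Zellner (1986) can meet both.

For a fixed design, the known results favor the classical criteria. Rules based on residual sums of squares are Bayes and admissible by the device of Kiefer and Schwartz (1965); see Butler (1981) and Takada (1982). Stone (1981) and Kempthorne (1984) obtained admissibility under losses that measure fit. For a random design, however, Brown (1990) showed that an estimator of the intercept can be admissible given every design and still be inadmissible overall. Cox (1958) had noted a related effect for conditional tests.

We show that for variable selection such a paradox affects a whole class of procedures. For $K\ge2$ random regressors whose density has known bounds near the origin, **consistency, freedom from units and admissibility at all large sample sizes are incompatible**. The selector may have any form. GBIC is consistent and admissible, so some dependence on units is a price that has to be paid. For AIC and BIC we obtain inadmissibility at every $N>K$, and we show that the condition $K\ge2$ is sharp.

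Moving probability between sample points is a classical way to improve a test, and one step below adapts the convexity argument of Birnbaum (1955). Related inadmissibility results concern stepwise tests (Marden and Perlman, 1990; Cohen and Sackrowitz, 2005) and error exponents of likelihood ratio decoders (Erez and Feder, 2003). The new ingredient is to spread such moves over many scales of the regressors, so that the gains cover the losses at every parameter value.

Section 2 sets up the problem and records the admissibility of GBIC. Section 3 proves the main theorem. Section 4 treats small samples, and Section 5 discusses the scope of the results. Technical lemmas are proved in the appendices.

## 2 Variable Selection with Random Regressors

Let
$$y=X\beta+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_N),\tag{2.1}$$
where $X=(x_1,\dots,x_K)$ is $N\times K$ with $N>K$. The design is independent of $\varepsilon$, and its law $F$ does not involve $(\beta,\sigma)$. Every subset $\gamma\subset\{1,\dots,K\}$ is a candidate model, and the true model is $\gamma(\beta)=\{j:\beta_j\ne0\}$. We write $\mathbb R^\gamma$ for the vectors that vanish outside $\gamma$.

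A *selector* $\delta$ chooses $\gamma$ with probability $\delta_\gamma(X,y)$, a Borel function of the data. Its probability of correct selection is
$$\mathrm{PC}(\delta;\beta,\sigma,F)=\mathbf E\,\delta_{\gamma(\beta)}(X,y).$$
A selector *dominates* $\delta$ on a class of laws $F$ if its PC is never smaller and is somewhere larger. If no selector does, $\delta$ is *admissible* on that class. We call $\delta$ *unit-free* if $\delta(XD,ty)=\delta(X,y)$ for all positive diagonal matrices $D$ and all $t\ne0$.

Each $\mathbf E\,\delta_\gamma$ is continuous in $(\beta,\sigma)$. Suppose that $\delta^*$ dominates $\delta$. Letting $\beta\to0$ within each model, and using $\sum_\gamma\delta_\gamma=1$, we get
$$\mathbf E\,\delta^*_\gamma=\mathbf E\,\delta_\gamma\quad\text{at }\beta=0,\text{ for all }\gamma.\tag{2.2}$$
So the most that can be asked is strict improvement at every $\beta\neq0$.

We use two classes of design laws.

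* $\mathcal F(a,b,R)$ consists of the laws that have a Lebesgue density between $a$ and $b$ on $B_R=\{X:\max_j\|x_j\|\le R\}$. They are arbitrary elsewhere. Here $0<a<b<\infty$ and $a\,\mathrm{vol}(B_R)<1$.
* $\mathcal G(a,b)$ consists of the laws with nonzero columns under which the directions $(x_j/\|x_j\|)_j$, given the lengths $(\|x_j\|)_j$, have a density between $a$ and $b$ relative to the uniform law. The lengths are arbitrary. Here $0<a\le1\le b<\infty$.

For example, one class $\mathcal F$ contains all designs with independent centered normal rows whose covariance eigenvalues lie in a given compact subset of $(0,\infty)$. Every class $\mathcal G$ contains all designs with independent columns $x_j\sim\mathcal N(0,v_jI_N)$, whatever the variances $v_j>0$.

### 2.1 Penalized Criteria and GBIC

A *penalized criterion* minimizes $p_\gamma\mathrm{RSS}_\gamma$, where $\mathrm{RSS}_\gamma$ is the residual sum of squares and the constants satisfy $0<p_\gamma<p_{\gamma'}$ for $\gamma\subsetneq\gamma'$. Ties are broken by a fixed order. Such a criterion is unit-free. AIC has $p_\gamma=e^{2|\gamma|/N}$ and BIC has $p_\gamma=N^{|\gamma|/N}$.

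For GBIC, take the priors $\beta_\gamma\mid\sigma\sim\mathcal N(b_{0\gamma},\sigma^2B_{0\gamma})$ and $\sigma^{-2}\sim\mathrm{Gamma}(\nu_0/2,\lambda_0/2)$. The hyper-parameters are fixed constants, with $B_{0\gamma}$ positive definite and $\nu_0,\lambda_0>0$. Collecting terms in equations (2.17)–(2.19) of Kabe and Kanazawa (2014) gives
$$\mathrm{GBIC}_\gamma=(\nu_0+N)\log\lambda_{1\gamma}+\log|I+B_{0\gamma}X_\gamma'X_\gamma|+k_\gamma,\tag{2.3}$$
where $k_\gamma$ is non-random and
$$\lambda_{1\gamma}=\lambda_0+\min_v\{\|y-X_\gamma v\|^2+(v-b_{0\gamma})'B_{0\gamma}^{-1}(v-b_{0\gamma})\}.$$
When $X'X/N$ has a positive definite limit, differences of GBIC equal those of BIC up to $O_p(1)$, and GBIC is consistent. The *standardized* GBIC is (2.3) computed from the columns $\sqrt N x_j/\|x_j\|$.

The following facts are standard Bayes arguments. Part (iii) is the fixed design result mentioned in the introduction.

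**Proposition 2.1.**

(i) *GBIC is admissible on every class of design laws.*

(ii) *The standardized GBIC is admissible on $\mathcal G(a,b)$.*

(iii) *If $N\ge K+2$, a penalized criterion is admissible for each fixed $X$ of full rank.*

*Proof.* (i) Up to a common constant, the first two terms of (2.3) are $-2$ times the exact log marginal likelihood. Hence, for each $F$, GBIC maximizes the average of PC under a proper prior with model weights proportional to $e^{-k_\gamma/2}$. This prior has full support within each model. By continuity, a dominating selector would have a larger average.

(ii) Condition on the lengths. The conditional laws belong to $\mathcal G(a,b)$, and (i) applies to each of them.

(iii) Under $\gamma$, let $t\in\mathbb R$ have density proportional to $(1+t^2)^{-(N-|\gamma|)/2}$. Put $\sigma^2=1/(1+t^2)$ and $\beta_\gamma\sim\mathcal N(0,(1-\sigma^2)(X_\gamma'X_\gamma)^{-1})$. The marginal density is proportional to $e^{-y'y/2}\,\mathrm{RSS}_\gamma^{-1/2}$. With suitable model weights, the criterion is the almost everywhere unique Bayes rule. □

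## 3 Inadmissibility of Consistent Unit-Free Selectors

Let $\delta^N$ be a selector for sample size $N$.

**Theorem 3.1.** *Let $K\ge2$, and let Assumptions 3.1 and 3.2 below hold. There is $N_0$ such that, for every $N\ge N_0$ and every class $\mathcal F(a,b,R)$, some selector $\delta^*$ satisfies*
$$\mathrm{PC}(\delta^*;\beta,\sigma,F)>\mathrm{PC}(\delta^N;\beta,\sigma,F)\quad\text{for all }\beta\ne0,\ \sigma>0,\ F\in\mathcal F(a,b,R),\tag{3.1}$$
*with equality at $\beta=0$.*

**Assumption 3.1.** *Each $\delta^N$ is unit-free.*

**Assumption 3.2.** *There is a law $G$ on $\mathbb R^K$, with a density and a finite second moment matrix $\Sigma$ having no zero entry, such that the following holds. When the rows of $X$ are independent draws from $G$ and $\sigma=1$, the PC of $\delta^N$ tends to one for every $\beta$.*

Assumption 3.2 asks for consistency under one design law only, which need not belong to the class. It holds for every selector that is consistent for all bounded fixed designs with a positive definite limit of $X'X/N$. Examples satisfying both assumptions are BIC and the Bayes factors from the $g$-prior with $g=N$ and the prior $d\sigma/\sigma$.

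The idea of the proof is as follows. When column lengths range over many orders of magnitude, it is far more common for one variable to be near its limit of detection than for two. We therefore change the selector in favor of signals along single columns. This loses only in a corner of the parameter space, and further changes repair that corner.

### 3.1 Exchanges

Put $e_j=x_j/\|x_j\|$, $u=y/\|y\|$ and $r=(e_1'u,\dots,e_K'u)'$. We call $e=(e_1,\dots,e_K)$ the *shape* of the design. Let $P_e$ be the projection onto its span, and let $de$ and $du$ denote uniform probability measures. A unit-free selector is a function $\delta(e,u)$ that is even in $u$.

Let $z_j=\|x_j\|\beta_j/\sigma$ and $\mu=\sum_jz_je_j$, so that $\mu'u=z'r$. Let $\chi$ be the length of a standard normal vector in $\mathbb R^N$. In polar coordinates, every bounded even function $g$ satisfies
$$\mathbf E[g(u)\mid X]=e^{-\|\mu\|^2/2}\int g(u)\Psi_0(z'r)\,du,\qquad\Psi_0(v)=\mathbf E\cosh(v\chi).\tag{3.2}$$
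For use in Section 4, call an even $C^2$ function $\Psi$ a *kernel* if
$$1\le\Psi''(v)\le\mathbf E[\chi^2\cosh(v\chi)]\quad\text{for all }v.$$
The function $\Psi_0$ is a kernel. The upper bound is at most $C(1+|v|)^{N+1}e^{v^2/2}$. Throughout, $c$ and $C$ are positive constants that may change from line to line.

Let $E$ be a set of shapes of positive measure on which the Gram matrix $(e_i'e_j)$ has eigenvalues bounded away from zero. An *exchange* for $\delta$ on $E$ is a family of Borel functions $\Delta_\gamma(e,u)$, even in $u$, such that
$$\sum_\gamma\Delta_\gamma=0,\qquad\Delta_\gamma\ge-\delta_\gamma,\qquad\int\Delta_\gamma(e,u)\,du=0,$$
and $\Delta_\gamma=0$ when $\|P_eu\|>\rho$, for some constant $\rho<1$. Then $|\Delta_\gamma|\le1$, and an average of exchanges is an exchange. The *yield* for $\gamma$ is
$$Y_\gamma(e,z)=\int\Delta_\gamma(e,u)\Psi(z'r)\,du,\qquad z\in\mathbb R^\gamma.$$
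For $S\subset\gamma$, we say that $\gamma$ *gains on* $S$ if $Y_\gamma(e,z)\ge c\|z\|^2$ for all $z\in\mathbb R^S$, all $e\in E$ and all kernels.

We say that $\delta$ has *property* (E) if the following exchanges exist on a common set $E$.

* **(E1)** An exchange $\Delta^{\rm I}$ in which each $\gamma$ with $|\gamma|\ge2$ gains on $\{j\}$ for every $j\in\gamma$, while each one-variable model has yield zero.
* **(E2)** An exchange $\Delta^{\rm II}$ in which each model $\{j\}$ gains on $\{j\}$.
* **(E3)** For each $S$ with $|S|\ge2$, an exchange $\Delta^S$ in which every $\gamma\supset S$ gains on $S$.

These exchanges may cause losses of any size elsewhere. The next lemma bounds them.

**Lemma 3.1.** *For an exchange, put $h_\gamma=e^{-\|\mu\|^2/2}Y_\gamma$. Uniformly in $e\in E$, $z\in\mathbb R^\gamma$ and the kernel,*
$$|h_\gamma|\le C\|z\|^2e^{-c\|z\|^2}.\tag{3.3}$$
*If $\gamma$ gains on $S$, then also*
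$$h_\gamma\ge c\|z\|^2\,1\{\max_j|z_j|\le1\}-C\|z\|\,\|z_{\gamma\setminus S}\|\,e^{-c\|z\|^2}.\tag{3.4}$$

*Proof.* On $E$ the norms $\|\mu\|$ and $\|z\|$ are comparable. Where $\Delta_\gamma\neq0$ we have $|z'r|\le\rho\|\mu\|$. Fix $\rho'\in(\rho,1)$. The bound on kernels gives
$$e^{-\|\mu\|^2/2}\sup_{|v|\le\rho'\|\mu\|}\Psi''(v)\le Ce^{-c\|z\|^2}.$$
Since $\int\Delta_\gamma\,du=0$, we may subtract $\Psi(0)$ in the yield. Taylor's formula then gives (3.3).

Fix a small $\eta>0$. If $\|z_{\gamma\setminus S}\|\ge\eta\|z\|$, then (3.4) follows from (3.3) by enlarging $C$. Otherwise $|z_S'r|\le\rho'\|\mu\|$ where $\Delta_\gamma\ne0$, and so
$$e^{-\|\mu\|^2/2}|\Psi(z'r)-\Psi(z_S'r)|\le C\|z\|\,\|z_{\gamma\setminus S}\|\,e^{-c\|z\|^2}.$$
Together with $Y_\gamma(e,z_S)\ge c\|z_S\|^2\ge c\|z\|^2/2$, this proves (3.4). □

### 3.2 Mixing over the Lengths of the Columns

For $L\ge1$ and $\kappa=e^{-L}$, define two measures on $(0,1]$:
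$$\pi_0(ds)=\min\{1,(s/\kappa)^N\}\frac{ds}s,\qquad\pi_1(ds)=1\{s\le\kappa\}\,\pi_0(ds).$$
Given weights $\epsilon,M_2,\dots,M_K>0$, define measures on $(0,1]^K$ by
$$\Lambda^{\rm I}=\pi_0^{\otimes K},\qquad\Lambda^{\rm II}=\epsilon\,\pi_0^{\otimes K},\qquad\Lambda^S=M_{|S|}\prod_{j\in S}\pi_1(ds_j)\prod_{j\notin S}\pi_0(ds_j).$$
The index $i$ will run over I, II and the sets $S$ with $|S|\ge2$. Each $\Lambda^i$ has a bounded density $\varphi^i(s)$ with respect to $\prod_js_j^{N-1}ds_j$. We set $\varphi^i=0$ outside $(0,1]^K$.

For $\theta\in\mathbb R^K$, with $1/0=\infty$, put
$$z_j=\theta_js_j,\qquad s_j^*=\min(\kappa,1/|\theta_j|),\qquad Q=\prod_j\big[s_j^*/2,\ \min(1,1/|\theta_j|)\big].$$
On $Q$ we have $\max_j|z_j|\le1$.

**Lemma 3.2.** *Given $c,C>0$, one can choose $L,\epsilon,M_2,\dots,M_K$ so that the following holds for every $\theta\ne0$. Let $\gamma$ be the support of $\theta$, and let bounded measurable functions $H^i(s)$ satisfy:*

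(a) $H^i\ge-C\|z\|^2e^{-c\|z\|^2}$ *for all $i$;*

(b) *if $|\gamma|\ge2$, then* $H^{\rm I}\ge c\|z\|^21_Q-C\sum_{j<l}|z_jz_l|e^{-c\|z\|^2}$;

(c) *if $|\gamma|=1$, then* $H^{\rm I}\ge0$ *and* $H^{\rm II}\ge c\|z\|^21_Q$;

(d) *if $S\subset\gamma$, then* $H^S\ge c\|z\|^21_Q-C\|z\|\,\|z_{\gamma\setminus S}\|e^{-c\|z\|^2}$.

*Then $\sum_i\int H^i\,d\Lambda^i>0$.*

The proof is in Appendix A.

### 3.3 Proof of Theorem 3.1

By Lemma B.2, the selector $\delta=\delta^N$ has property (E) for all large $N$. We show that property (E) implies (3.1).

Put $s_j=\|x_j\|/R$ and $\theta=R\beta/\sigma$, so that $z_j=\theta_js_j$. Define
$$\delta^*_\gamma=\delta_\gamma+\eta\,1_E(e)\sum_i\varphi^i(s)\,\Delta^i_\gamma(e,u),\tag{3.5}$$
where $\eta>0$ is so small that $\eta\sum_i\varphi^i\le1$. The first two properties of an exchange show that $\delta^*$ is a selector.

Let $F\in\mathcal F(a,b,R)$. On $s\in(0,1]^K$, the pair $(s,e)$ has a density $f(s,e)$ with respect to $\prod_js_j^{N-1}ds_j\,de$. It lies between two positive constants that depend only on the class. With $\gamma=\gamma(\beta)$ and $\Psi=\Psi_0$, formula (3.2) gives
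$$\mathrm{PC}(\delta^*)-\mathrm{PC}(\delta)=\eta\sum_i\int H^i\,d\Lambda^i,\qquad H^i(s)=\int_Ef(s,e)\,h^i_\gamma(e,z)\,de.\tag{3.6}$$

(i) $\beta=0$. All yields vanish, and so does (3.6).

(ii) $\beta\ne0$. In Lemma 3.1, use the lower bound on $f$ for the positive terms and the upper bound for the negative terms. Then (3.3) gives (a), conditions (E1) and (E2) give (c), and (E3) gives (d). For (b), apply (3.4) to $\Delta^{\rm I}$ with $S=\{j\}$, where $|z_j|$ is largest.

The constants in (a)–(d) do not depend on $L$, $\theta$ or $F$. With the choices made in Lemma 3.2, (3.6) is therefore positive for all $\beta\ne0$, $\sigma$ and $F$. □

## 4 Small Sample Cases

For penalized criteria we need neither consistency nor a large sample.

**Theorem 4.1.** *Let $N>K\ge2$. For every penalized criterion, including AIC and BIC, and every class $\mathcal F(a,b,R)$, some selector has strictly larger PC for all $\beta\ne0$, $\sigma>0$ and $F\in\mathcal F(a,b,R)$, and the same PC at $\beta=0$.*

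*Proof.* Lemma B.3 gives property (E), and Section 3.3 applies. □

Compare Proposition 2.1(iii): for $N\ge K+2$, the same criteria are admissible given each full rank design.

The selector (3.5) uses the lengths of the columns. With three or more regressors, a penalized criterion can be dominated without them.

**Theorem 4.2.** *Let $N>K\ge3$. For every penalized criterion and every class $\mathcal G(a,b)$, some unit-free selector has, for all $\sigma>0$ and $F\in\mathcal G(a,b)$, strictly larger PC when $|\gamma(\beta)|\ge2$ and the same PC otherwise.*

*Proof.* The angles to the last column will play the role of the lengths. Put $n=N-1$, and identify $e_K^\perp$ with $\mathbb R^n$ by a Borel choice of orthonormal frame. Write $y=(y_0,y_\perp)$ with $y_0=e_K'y$, and now let $u=y_\perp/\|y_\perp\|$. We change the criterion only on shapes of the form
$$e_j=\sqrt{1-s_j^2/4}\;e_K+(s_j/2)\,d_j,\qquad j<K,$$
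where $s_j\in(0,1]$ and $d_j$ is a unit vector of $\mathbb R^n$. Condition on the lengths. On these shapes, $(e_K,s,d)$ has a density between two positive constants with respect to $de_K\prod_js_j^{n-1}ds_j\,dd$.

Among the models $\gamma\cup\{K\}$, the criterion is a penalized criterion in $(d,u)$, with $n$ observations and $K-1\ge2$ columns. By Lemma B.3 it has property (E) on some set $E$. We use the notation of Section 3 with $(n,K-1)$ in place of $(N,K)$.

(i) *The selector.* Let $d\in E$ and $s_{\min}=\min_js_j$. A vector $\sum_{j<K}v_je_j$ has component at most $\sqrt K\|v\|$ along $e_K$, and an orthogonal component of length at least $cs_{\min}\|v\|$. Its distance from $e_K$ is thus at least $cs_{\min}$. Hence every model $\alpha\not\ni K$ has
$$\sqrt{\mathrm{RSS}_\alpha}\ge cs_{\min}|y_0|-\|y_\perp\|,$$
whereas $\mathrm{RSS}_{\{K\}}=\|y_\perp\|^2$. So there is $T_0\ge1$, independent of $\kappa$, such that the criterion selects a model containing $K$ on the event
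$$A=\{|y_0|>T(s)\|y_\perp\|\},\qquad T(s)=T_0/\min(\kappa,s_{\min}).$$
With $\eta$ as in (3.5), define
$$\delta^*_{\gamma\cup\{K\}}=\delta_{\gamma\cup\{K\}}+\eta\,1_A\,1_E(d)\sum_i\varphi^i(s)\Delta^i_\gamma(d,u),$$
and leave the other models unchanged. This is a unit-free selector.

(ii) *The effect of $A$.* For $j<K$ put $\theta_j=\|x_j\|\beta_j/(2\sigma)$ and $z_j=\theta_js_j$. Given $X$, the variables $y_\perp/\sigma\sim\mathcal N(\mu,I_n)$ and $y_0/\sigma\sim\mathcal N(m,1)$ are independent, where $\mu=\sum_jz_jd_j$. The mean $m=m(s)$ satisfies
$$|m-m_0|\le\sum_j|z_j|,\qquad m_0=\|x_K\|\beta_K/\sigma+2\sum_j\theta_j.$$
Let $w(x)=\Pr(|m+Z|>Tx)$, with $Z$ standard normal and $T=T(s)$. As in (3.2),
$$\mathbf E[1_Ag(u)\mid X]=W\,e^{-\|\mu\|^2/2}\int g(u)\Psi(\mu'u)\,du,$$
where
$$W=W(m,T)=\mathbf E[w(\chi)\chi^2],\qquad\Psi(v)=\mathbf E[w(\chi)\cosh(v\chi)]/W.$$
Clearly $\Psi''\ge1$. Since $w$ decreases and $\cosh(v\chi)$ increases in $\chi$, Chebyshev's association inequality under the law tilted by $\chi^2$ gives $\Psi''(v)\le\mathbf E[\chi^2\cosh(v\chi)]/n$. Thus $\Psi$ is a kernel.

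Write $\asymp$ for equality up to factors depending only on $n$. Since $\mathbf E[\chi^21\{\chi<x\}]\asymp\min(1,x^{n+2})$, we have
$$W(m,T)\asymp\min\big\{1,\big((1+|m|)/T\big)^{n+2}\big\}.$$
Let $W^*=W(m_0,T_0/\min_js_j^*)$. The ratio $\min(\kappa,s_{\min})/\min_js_j^*$ is at most $\max(1,\|z\|)$ everywhere, and at least $1/2$ on $Q$. Therefore
$$W\le CW^*(1+\|z\|)^{2n+4}\ \text{ everywhere},\qquad W\ge cW^*\ \text{ on }Q,\tag{4.1}$$
with constants independent of $\kappa$ and of the parameters.

(iii) *The gain.* Suppose that $\beta_K\ne0$ and $\theta\ne0$. The conditional change in PC has the form (3.6), with an extra factor $W$ in $H^i$. By Lemma 3.1 and (4.1), the functions $H^i/W^*$ satisfy (a)–(d), the polynomial factor being absorbed in the exponential. Lemma 3.2 shows that the change is positive. If $\beta_K=0$ or $\theta=0$, the change is zero.

Finally, integrate over the lengths, and average the $K$ selectors obtained by putting each column last. □

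On $\mathcal G(a,b)$ the standardized GBIC is admissible, by Proposition 2.1(ii). It retains a determinant formed from the standardized regressors, which BIC omits.

The condition $K\ge2$ in Theorems 3.1 and 4.1 cannot be weakened.

**Proposition 4.3.** *If $N>K=1$, every penalized criterion is admissible on $\mathcal F(a,b,R)$.*

*Proof.* Suppose that $\delta^*$ dominates the criterion $\delta$. Let $g_\sigma(X)$ be the conditional mean of $\delta^*_{\{1\}}-\delta_{\{1\}}$ at $\beta=0$. By (2.2), it integrates to zero under every law in the class.

Take a constant density in $(a,b)$ on $B_R$ with total mass less than one, and put the remaining mass at a point outside $B_R$. Varying this point and the density shows that $g_\sigma=0$ everywhere outside $B_R$ and almost everywhere inside. By continuity in $\sigma$, the null set can be chosen independently of $\sigma$.

For the remaining $X$, completeness of $\|y\|$ shows that both selectors give $\{1\}$ the same mass on almost every sphere in $y$. On each sphere, the average of the densities at $\pm\beta$ increases with $|x_1'y|$, and $\delta$ selects $\{1\}$ exactly where this quantity is large. By the Neyman–Pearson lemma, $\delta$ maximizes the sum of the PCs at $\beta$ and $-\beta$. Strict improvement is therefore impossible. □

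## 5 Conclusion and Discussion

Kabe and Kanazawa (2014) sought a consistent criterion that improves on BIC in small samples. For random designs in $\mathcal F(a,b,R)$ and $N>K\ge2$, Theorem 4.1 shows that BIC can be improved at every nonzero coefficient vector simultaneously. Applying it at each $N$ gives a sequence that is consistent wherever BIC is. By Theorem 3.1, no consistent unit-free rule escapes such improvement in large samples. The GBIC of Kabe and Kanazawa escapes it at every sample size.

These are qualitative results. The selectors we construct depend on the bounds defining the class and act only on designs with short or nearly collinear columns. Their gains may be extremely small, and we do not propose them for practical use. We also do not claim that GBIC itself dominates BIC.

The constructed selectors are randomized, but this is inessential when $N\ge K+2$. One may average over the direction of the residual vector, which is ancillary, and then use that direction as the randomizer.

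Three questions remain. The first is how large a uniform improvement can be under a given design law. The second is whether Theorem 4.2 holds for $K=2$. The third is what happens in systems of equations with an unknown error covariance matrix, such as demand systems, where small samples are common.

## A Proof of Lemma 3.2

Put $t_j=|\theta_j|$, and order the indices so that $t_1\ge\dots\ge t_K$. Then $\gamma=\{1,\dots,d\}$ for some $d\ge1$. Define
$$\tau_j=\min\{1,(\kappa t_j)^{-N}\},\qquad n_j=1+\min\{L,\log_+(1/(\kappa t_j))\},\qquad m_j=\min(1,t_j).$$
Here $n_j=L+1$ if $t_j=0$. Both $m_j$ and $\xi_j=1/n_j$ are nonincreasing in $j$.

We first give one-dimensional estimates, dropping the index $j$ and writing $Q$ for the $j$th side of the box. The constants $c',C'$ depend only on $c$ and $N$, and not on $L$. For $k=1,2$,
$$\int e^{-cz^2}d\pi_0\le C'\tau n,\qquad\int e^{-cz^2}d\pi_1\le C'\tau,\qquad\int|z|^ke^{-cz^2}d\pi_0\le C'\tau m^k.\tag{A.1}$$
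The last bound also holds for $\pi_1\le\pi_0$. To verify (A.1), consider three cases.

* If $t\le1$, use $\pi_0(0,1]=L+1/N$, $\pi_1(0,1]=1/N$ and $\pi_0\le ds/s$.
* If $1<t\le1/\kappa$, split the integrals at $\kappa$ and $1/t$, and substitute $|z|=ts$.
* If $t>1/\kappa$, use $\pi_0\le(s/\kappa)^Nds/s$ and the same substitution.

In the other direction,
$$\pi_0(Q)\ge c'\tau n,\quad\pi_1(Q)\ge c'\tau,\quad\int_Qz^2d\pi_0\ge c'\tau m^2,\quad\int_Qz^2d\pi_1\ge c'\tau\min(1,\kappa t)^2.\tag{A.2}$$
Indeed, $[s^*/2,s^*]$ has mass $(1-2^{-N})\tau/N$ under both measures, and $|z|\ge\min(1,\kappa t)/2$ there. The rest of $Q$ has $\pi_0$-mass $n-1$. For the third bound, integrate over $[q/2,q]$ with $q=\min(1,1/t)$.

Divide all integrals by $\prod_{j=1}^K\tau_jn_j$, and put $g=m_1^2\xi_1>0$. By (A.1), (A.2) and the product form of the measures, there are constants $c_1,C_1$, depending only on $c,C,N,K$, for which the following hold.

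1. The term I is at least $c_1g-C_1g\xi_2$ if $d\ge2$, and is nonnegative if $d=1$.
2. The term II is at least $-C_1\epsilon g$ if $d\ge2$, and at least $c_1\epsilon g$ if $d=1$.
3. The terms with $S\not\subset\gamma$ sum to at least $-C_1g\sum_{k\ge2}M_k/L$. This is because an index $j\in S\setminus\gamma$ contributes the factor $\pi_1(0,1]/(L+1)$.
4. For $2\le k\le d$, the positive part of (d) with $S=\{1,\dots,k\}$ contributes at least
$$c_1M_k\,\xi_1\cdots\xi_k\,\min(1,\kappa t_1)^2.$$
5. The negative parts of (d), over all $S\subset\gamma$ of size $k$, vanish if $k=d$. If $k<d$, their total is at most
$$\ell_k=C_1M_k\,g\,\xi_2\cdots\xi_{k+1}.$$
Indeed, each index in $S$ contributes its factor $\xi_j$, at least one index in $\gamma\setminus S$ does so too, and the two powers of $z$ contribute at most $m_1^2$.

Put $M_1=1$, so that the loss in item 1 is $\ell_1$. For $k=1,\dots,K-1$, define recursively
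$$A_k=4KC_1M_k/c_1,\qquad M_{k+1}=C_1M_ke^{2A_k}/c_1.$$
Let $\epsilon=\min\{1,c_1/(4C_1)\}$. Finally, take $L\ge\max(1,A_1,\dots,A_{K-1})$ so large that $C_1\sum_{k\ge2}M_k/L\le c_1\epsilon/4$. None of these choices depends on $\theta$.

(i) $d=1$. Items 1–3 show that the total is at least $3c_1\epsilon g/4>0$.

(ii) $d\ge2$. Fix $k<d$. If $\xi_2\le1/A_k$, then $\ell_k\le c_1g/(4K)$. Otherwise $n_1\le n_2<A_k\le L$, which implies $\min(1,\kappa t_1)\ge e^{-A_k}$. In that case the gain in item 4 for size $k+1$ is at least
$$C_1M_k\,\xi_1\cdots\xi_{k+1}\ge\ell_k.$$
So the losses $\ell_k$ that are not covered by item 4 sum to at most $c_1g/4$. Items 2 and 3 each cost at most $c_1g/4$. The gain $c_1g$ in item 1 leaves a total of at least $c_1g/4>0$. □

## B Construction of the Exchanges

Say that $\gamma$ *occupies* a Borel set $O\subset\mathbb R^K$ at the shape $e$ if $\int\delta_\gamma(e,u)1\{r\in O\}\,du>0$. Write $\pm O=O\cup(-O)$.

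**Lemma B.1.** *Suppose that distinct models $\gamma,\gamma'$ occupy $O,O'$ respectively at all shapes in a set of positive measure. Then this set has a subset $E$ on which, for every small $m>0$, there is an exchange*
$$\Delta_\gamma=-\Delta_{\gamma'}=g'-g,$$
*with all other components zero. Here $g,g'\ge0$ vanish unless $r\in\pm O$ and $r\in\pm O'$ respectively, and $\int g\,du=\int g'\,du=m$.*

*Suppose further that, at each of these shapes, the images of $\delta_\gamma1\{r\in\pm O\}du$ and $\delta_{\gamma'}1\{r\in\pm O'\}du$ under $u\mapsto|r_l|$ are not mutually singular. Then $g\,du$ and $g'du$ can be given the same image.*

*Proof.* Let $f=\delta_\gamma1\{r\in\pm O,\ \|P_eu\|\le\rho\}$, and define $f'$ likewise. Let $\bar f,\bar f'$ be their averages over the sphere or, for the second assertion, their conditional averages given $|r_l|$. With $0/0=0$, put
$$g=f\min(\bar f,\bar f')/\bar f,\qquad g'=f'\min(\bar f,\bar f')/\bar f'.$$
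These functions have the same mass, and in the second case the same image.

Since $N>K$, we have $\|P_eu\|<1$ almost everywhere. As $\rho\uparrow1$, the common mass therefore increases to a positive limit. Choose $\rho$ and a set $E$ of positive measure on which this mass and the Gram eigenvalues are bounded away from zero. Then scale $g$ and $g'$ down to mass $m$. □

We call this exchange a *swap* of $O$ for $O'$. Only finitely many swaps will be used, so we may shrink $E$ successively and obtain a common set.

Suppose that $\gamma$ swaps $O$ for sets $O_i$, each time with mass $m$. Average these swaps with weights $w_i$ summing to one. Assume that
$$\sum_iw_i\inf_{r\in O_i}|z'r|\ge\sup_{r\in O}|z'r|+\eta\|z\|\qquad(z\in\mathbb R^S).\tag{B.1}$$
A kernel is even and convex, and $\Psi(v+h)-\Psi(v)\ge h^2/2$ for $v,h\ge0$. Jensen's inequality thus gives $Y_\gamma\ge m\eta^2\|z\|^2/2$, so $\gamma$ gains on $S$. By compactness, (B.1) holds for small balls around points $r^\circ$ and $r_i^\circ$ whenever
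$$\sum_iw_i|z'r_i^\circ|>|z'r^\circ|\qquad(0\ne z\in\mathbb R^S).\tag{B.2}$$
In this case we say that $\gamma$ *trades* $r^\circ$ for the points $r_i^\circ$.

**Lemma B.2.** *Under Assumptions 3.1 and 3.2, with $K\ge2$, the selector $\delta^N$ has property* (E) *for all large $N$.*

*Proof.* Rescale the regressors so that $\Sigma$ has unit diagonal. It is positive definite because $G$ has a density. Let $\iota_j$ be the $j$th coordinate vector. Under $\beta$ and $\sigma=1$, the vector $r$ converges in probability to
$$r(\beta)=\Sigma\beta/\sqrt{1+\beta'\Sigma\beta}.$$
Given $X$, the direction $u$ has a density. Consistency therefore implies that, with probability tending to one, $\gamma(\beta)$ occupies any given ball around $r(\beta)$ at the observed shape.

We use finitely many events of this kind, with balls that do not depend on $N$. Since the law of $e$ is absolutely continuous, for large $N$ they hold together on a set of shapes of positive measure.

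*Proof of* (E2). Take $l\ne j$ and a small $h>0$. The model $\{j\}$ trades $r(\iota_j)$ for the point $r(2\iota_j+h\iota_l)$ of the model $\{j,l\}$. Their $j$th coordinates are $1/\sqrt2$ and nearly $2/\sqrt5$, so (B.2) holds with $S=\{j\}$. Average over $j$.

*Proof of* (E3). Let $\gamma\supset S$. The sum $\sum_{l\in S}|z'r(\iota_l)|$ is a norm on $\mathbb R^S$. If $\beta$ has support $\gamma$ and is small enough, $\gamma$ can therefore trade $r(\beta)$ for the points $r(\iota_l)$ of the models $\{l\}$, $l\in S$. None of these models contains $S$. Average over $\gamma\supset S$.

*Proof of* (E1). Fix $\gamma$ with $|\gamma|\ge2$, and fix $l\in\gamma$. Because $\Sigma$ has no zero entry, a small perturbation of $\Sigma_{\gamma\gamma}^{-1}\iota_l$ gives a vector $\beta$ with support $\gamma$ such that
$$r_l(\beta)>0,\qquad|r_j(\beta)|<|\Sigma_{jl}|\,r_l(\beta)\quad(j\in\gamma\setminus\{l\}).$$
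Choose a positive multiple $\tilde\beta$ of $\iota_l$ with $r_l(\tilde\beta)=r_l(\beta)$. Then $|r_j(\tilde\beta)|>|r_j(\beta)|$ for $j\in\gamma\setminus\{l\}$. Take open balls $O,O'$ around $r(\beta),r(\tilde\beta)$ on which these inequalities hold with a fixed margin.

We check the second hypothesis of Lemma B.1 for $\gamma$ and $\{l\}$. Replace $\beta$ by $\beta+hU\iota_l$, where $U$ is uniform on $[-1,1]$ and independent of $(X,\varepsilon)$. For small fixed $h$, the support stays $\gamma$ and the limit of $r$ stays inside $O$. By dominated convergence, the probability that $\gamma$ is selected and $r\in O$ tends to one. Consider
$$V=\frac{r_l}{\sqrt{1-r_l^2}}=\frac{e_l'y}{\|y-e_le_l'y\|}.$$
The last denominator does not depend on $U$. Given $(X,\varepsilon)$, the variable $V$ is thus uniform on an interval. In probability, the center converges to
$$v_0=r_l(\beta)/\sqrt{1-r_l(\beta)^2}>0,$$
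and the length converges to a positive constant. So there is a fixed interval $J\subset(0,\infty)$ around $v_0$ on which, with probability tending to one, the conditional density of $V$ is at least a fixed positive constant.

Let $J_e\subset J$ be the set where the image of $\delta_\gamma1\{r\in\pm O\}du$ under $|V|$ has density zero. The event that $\gamma$ is selected, $r\in O$ and $V\in J_e$ has probability zero. Hence $\Pr(V\in J_e)\to0$, and the Lebesgue measure of $J_e$ tends to zero in probability.

The same argument applies to $\tilde\beta$, $\{l\}$ and $O'$, with the same $v_0$. After shrinking $J$, both images have positive density on most of $J$, with probability tending to one. They are then not mutually singular.

Lemma B.1 now gives a swap of $O$ for $O'$ with equal images of $|r_l|$. On $\mathbb R^{\{l\}}$, the yields of both $\gamma$ and $\{l\}$ are zero. By (B.1), $\gamma$ gains on $\{j\}$ for every other $j\in\gamma$. Averaging over all pairs $(\gamma,l)$ proves (E1). □

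**Lemma B.3.** *If $N>K\ge2$, every penalized criterion has property* (E).

*Proof.* Choose $\tau\in(0,1)$ such that $p_\gamma(1-\tau^2)>p_\emptyset$ for all $\gamma\ne\emptyset$. Choose $\omega\in(0,1)$ with $\sqrt\omega<\tau(1-\omega)$. Fix a shape $e^\circ$ with Gram matrix $(1-\omega)\mathbf 1\mathbf 1'+\omega I$.

For $v$ in the span of $e^\circ$, put $r(v)=(v'e_j^\circ)_j$. The *support* of $v$ refers to its coefficients in the basis $e^\circ$. If $\|v\|<1$, complete $v$ to a unit vector $u$ by adding a vector orthogonal to all columns. At $(e^\circ,u)$ the criterion minimizes $p_\gamma(1-\|P_\gamma v\|^2)$, where $P_\gamma$ projects onto the columns in $\gamma$.

Say that $\gamma$ *owns* $v$ if it is the only minimizer. By continuity, $\gamma$ then occupies any given ball around $r(v)$ at all shapes near $e^\circ$. Two facts are immediate.

* The empty model owns every $v$ with $\|v\|\le\tau$.
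* If $v$ is a unit vector with support $\gamma$, then $\gamma$ owns $tv$ for all $t<1$ close to one. Larger models have the same fit and a larger penalty, and the other models have residuals bounded away from zero.

*Proof of* (E1). For $|\gamma|\ge2$, take a unit vector $v$ with support $\gamma$ whose coefficients sum to zero. Then
$$|r_j(v)|\le\sqrt\omega<\tau(1-\omega)\le|r_j(\tau e_1^\circ)|\quad\text{for all }j.$$
So $\gamma$ gains on each $\{j\}\subset\gamma$ by trading $r(tv)$ for the point $r(\tau e_1^\circ)$ of the empty model. No one-variable model is affected. Average over $\gamma$.

*Proof of* (E2). The model $\{j\}$ owns some $te_j^\circ$ with $t<1$. For $l\ne j$, the model $\{j,l\}$ owns points arbitrarily close to $e_j^\circ$, and one of them has $r_j>t$. Trade these two points, and average over $j$.

*Proof of* (E3). It suffices to let each $\gamma\supset S$ gain on $S$ by trading with models that do not contain $S$, and then to average.

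(i) $\gamma\ne S$. Take coefficients $1$ on $S$ and $-x$ on $\gamma\setminus S$, where $x>0$ solves
$$(1-\omega)(|S|-x|\gamma\setminus S|)+\omega=0.$$
After normalization this gives a unit vector $v$ with support $\gamma$ and $r_j(v)=0$ for $j\in S$. Then $\gamma$ trades $r(tv)$ for the points $r(te_l^\circ)$, $l\in S$, and (B.2) holds.

(ii) $\gamma=S$. We work in the span of the columns in $S$. For each model $\alpha$ with $p_\alpha<p_S$, define
$$q_\alpha(v)=\frac{p_S\|v\|^2-p_\alpha\|P_\alpha v\|^2}{p_S-p_\alpha},\qquad q=\min_\alpha q_\alpha.$$
These models include all proper subsets of $S$, and none of them contains $S$. The model $\alpha$ is strictly better than $S$ at $v$ exactly when $q_\alpha(v)<1$. Also $q_\alpha(v)\ge\|v\|^2$, with equality exactly when $\alpha$ contains the support of $v$.

We claim that $q$ is not convex. Fix $j\in S$, and consider the line through $e_j^\circ$ and a unit vector with support $S\setminus\{j\}$. At both points $q=1$, but no single $q_\alpha$ equals one at both. So $q$ is not a single quadratic on this line.

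On the other hand, a convex minimum of finitely many quadratics on a line is a single quadratic. At a breakpoint the two adjacent pieces have equal values. Convexity and minimality force equal slopes. Their difference is then a multiple of a square, and it has opposite weak signs on the two sides, so it vanishes. This proves the claim.

The positively homogeneous function $\sqrt q$ is therefore not subadditive. After rescaling, we obtain $v_1,v_2$ and $w_1,w_2>0$ such that
$$q(v_1)<1,\quad q(v_2)<1,\quad w_1+w_2<1,\quad q(v)>1\ \text{ for }v=w_1v_1+w_2v_2.$$
All three vectors have norm less than one. Give the remaining weight $1-w_1-w_2$ equally to the points $te_l^\circ$, $l\in S$. By the triangle inequality, (B.2) holds for trading $r(v)$ for $r(v_1)$, $r(v_2)$ and the points $r(te_l^\circ)$.

Perturb $v$ slightly so that its support is $S$, keeping (B.2), $\|v\|<1$ and $q(v)>1$. Then $S$ owns $v$. At $v_1$ and $v_2$, every minimizer has $p_\alpha<p_S$, since no model fits better than $S$ there. For all shapes near $e^\circ$, one of these models thus occupies a given ball around $r(v_i)$. On a subset of positive measure it is always the same model. Lemma B.1 completes the construction. □
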